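# Quantum Phase Estimation by Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase estimation algorithms built on the Hadamard test spend a total runtime of order $p^{-2}\epsilon^{-1}$ to find an eigenphase of overlap $p$ to accuracy $\epsilon$. Compressed sensing uses the sparsity of the signal to reduce the number of different circuits, but leaves this cost in place. We show that sparsity also reduces the runtime. Our algorithm adaptively selects times at which the signal lies near a shifted grid, where the Hadamard test has little shot noise. For a fixed number $S\ge5$ of generic dominant eigenphases, the optimal total runtime is $\widetilde\Theta(p^{-1}\epsilon^{-1}+p^{-2}\epsilon^{-1+2/(S-2)})$. As $\epsilon\to0$, it is $\Theta(S/(p\epsilon))$ for estimating all the phases of an exactly sparse signal and $\Theta(S^{3/4}/(p\epsilon))$ for estimating one of them, with absolute constants. Non-adaptive algorithms need $\Omega(p^{-2}\epsilon^{-1})$.

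## 1 Introduction

Quantum phase estimation (QPE) asks for an eigenphase of a unitary $U$, given an initial state that overlaps the corresponding eigenvector. The version with several eigenphases is called the quantum eigenvalue estimation problem (QEEP). Algorithms for early fault-tolerant computers [1–6] usually aim at the following properties:

- Every circuit is a Hadamard test, with one ancilla and one controlled evolution.
- The initial state may have several dominant eigencomponents and a small residue.
- The total runtime is nearly linear in $1/\epsilon$.

Yi, Zhou and Takahashi [1] also ask for few different evolution times, all taken from a discrete set. They achieve this by compressed sensing, assuming that the $S$ dominant frequencies lie near a shifted grid $(\mathbb Z+\nu)/N$.

When the dominant overlaps can be as small as $p$, the best runtime in these works is $\widetilde{\mathcal O}(p^{-2}\epsilon^{-1})$. The factor $p^{-2}$ is the number of shots needed to see a change of size $p$ in a random bit of constant variance.

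The shifted-grid assumption has a physical consequence that is not used in [1]. At time $N$ the state returns to itself up to the phase $2\pi\nu$, so a Hadamard test that cancels this phase is almost deterministic. Moreover, every sparse signal is near a shifted grid for suitable values of $N$. This suggests a question. *Can sparsity reduce the total runtime of Hadamard tests, and by how much?* We answer it with matching upper and lower bounds.

**Theorem 1 (Informal).** *Consider signals with $S\ge5$ generic dominant phases, dominant overlaps at least $p$, and a residue of weight $\eta\ll p$.*

1. *For fixed $S$, the optimal total runtime of adaptive Hadamard tests is*
$$
T_{\rm total}=\widetilde\Theta\left(\frac{p+\epsilon^{2/(S-2)}}{p^2\epsilon}\right).
$$
2. *For sufficiently small $\epsilon$, the optimum is, up to absolute constants,*
$$
\frac{S}{p\epsilon}\quad\text{for all the phases},\qquad \frac{S^{3/4}+S(\eta/p)^{1/3}}{p\epsilon}\quad\text{for one phase}.
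$$
3. *Non-adaptive Hadamard tests need $\Omega(p^{-2}\epsilon^{-1})$ for one phase.*

Our algorithm keeps discrete and sparse sampling. After a warm start, it uses $\mathcal O(S\log\epsilon^{-1})$ different integer times, each of size $\mathcal O(1/\epsilon)$.

Section 2 gives the model, earlier work and the idea of the algorithm. Section 3 states the algorithm and the theorems, and Sec. 4 discusses their limitations. The proofs are in the appendices.

## 2 Main idea

### 2.1 Setup

Let $U=e^{-\mathrm iH\tau}$. Its eigenphases lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\|x\|$ denotes the distance from $x$ to $2\pi\mathbb Z$. We call
$$
y(n)=\langle\Phi|U^n|\Phi\rangle=\sum_{\ell=1}^Sp_\ell e^{-\mathrm in\theta_\ell}+\int e^{-\mathrm in\vartheta}\,dr(\vartheta)
$$
an *$(S,p,\eta)$-signal* if every $p_\ell\ge p$ and the nonnegative residue $r$ has mass at most $\eta$. The total mass is one.

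The *circuit* $(n,\varphi)$, for an integer $n\ge1$, is the Hadamard test of $U^n$ with ancilla phase gate $\mathbf W=\mathrm{diag}(1,e^{\mathrm i\varphi})$. Reference [1] uses $\varphi\in\{0,-\pi/2\}$. We allow any $\varphi$, which amounts to adding a constant to $H$. The outcome is $1$ with probability
$$
P(n,\varphi)=\sum_{\ell=1}^Sp_\ell\sin^2\frac{n\theta_\ell-\varphi}{2}+\int\sin^2\frac{n\vartheta-\varphi}{2}\,dr(\vartheta). \tag{1}
$$
An adaptive algorithm may choose each circuit using the earlier outcomes. Its total runtime $T_{\rm total}$ is the sum of $n$ over all shots, maximized over all runs. Its maximal runtime $T_{\max}$ is the largest $n$ used.

We study two tasks.

- **QEEP.** Output $\hat\theta_1,\dots,\hat\theta_S$ such that, after relabelling, $\sum_\ell\|\hat\theta_\ell-\theta_\ell\|^2\le S\epsilon^2$.
- **QPE.** Estimate one dominant phase, labelled $\theta_1$, within $\epsilon$. The target is designated by a given point $a_1$ with $\|a_1-\theta_\ell\|\ge2\|a_1-\theta_1\|$ for all $\ell\ne1$.

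We write $c,C,c_0,C_1,\dots$ for positive absolute constants. Dependence on parameters is shown by subscripts, as in $C_{S,\gamma}$. Table 1 defines the quantities in our bounds.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $d$ | $\max\{S-2,2\}$ |
| $\kappa$ | $S$ for QEEP, and $S^{3/4}+S(\eta/p)^{1/3}$ for QPE |
| $B$ | $p^{-2}\epsilon^{-1+2/d}$ |

For $0<\gamma\le1$, we call $\theta\in\mathbb T^S$ *$\gamma$-nonresonant* if every nonzero $k\in\mathbb Z^S$ with $\sum_\ell k_\ell=0$ satisfies
$$
\|k\cdot\theta\|\ge\frac{\gamma}{(1+\min_\ell|k_\ell|)\,\|k\|_\infty^{d}\,\ln^3(3\|k\|_\infty)}. \tag{2}
$$
Almost every $\theta$ has this property for some $\gamma$ (Lemma 1). Taking $k$ to be a difference of two basis vectors shows that the dominant phases are then at least $\Delta=\gamma/3$ apart. We make no assumption on the location of the residue.

### 2.2 Previous work

Lin and Tong [2] estimate the ground energy with Hadamard tests in time $\widetilde{\mathcal O}(p^{-2}\epsilon^{-1})$. Heisenberg-limited algorithms for QEEP were given in [3–6]. In particular, QMEGS [6, Theorem 3.1] has runtime $\widetilde{\mathcal O}((p-\eta)^{-2}\epsilon^{-1})$ with no gap assumption. The compressed sensing algorithm of [1] estimates each sample to precision below $p$, so it also pays $p^{-2}$. Castaldo and Corni [7] developed an off-grid version with numerical evidence.

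Kimura and Mitarai [8] derive Cramér–Rao bounds of the form $T_{\max}T_{\rm total}=\Omega(p^{-2}\epsilon^{-2})$ for the Hadamard-test schemes that they analyse. Theorem 2 below shows that this scaling does not extend to all adaptive schedules.

Richer circuits are known to do better. Textbook QPE reaches $\widetilde{\mathcal O}(p^{-1}\epsilon^{-1})$, as do circuits that interleave controlled evolutions with ancilla rotations [9]. Coherent use of the state preparation reaches order $p^{-1/2}\epsilon^{-1}$ for the ground energy [10]. Our question concerns the plain Hadamard test.

The closest idea appears in a second paper of Kimura and Mitarai [11]. For a state supported mostly on two levels, they estimate the gap and then probe at a time when the two phases align. This prevents the decay of the signal of many copies coupled to a GHZ state, and gives runtime $\widetilde{\mathcal O}(p^{-1}\epsilon^{-1})$ at small depth. They remark that alignment can also apply to more levels. We use alignment to lower the variance of a single-copy test, and we determine the resulting optimal cost.

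We also borrow several standard ideas. Recurrence of quantum states goes back to [12], and measuring near a dark fringe is common in interferometry. Doubling the time with geometrically varying failure probabilities comes from robust phase estimation [13, 14]. Reading many parameters with orthogonal sign patterns is Hotelling's weighing design [15].

### 2.3 QPE by recurrence

If $\theta_\ell=2\pi(k_\ell+\nu)/N$ with integers $k_\ell$, then Eq. (1) gives $P(N,2\pi\nu)\le\eta$. For a nonresonant spectrum we can do more: by choosing $(n,\varphi)$, we can place the angles $n\theta_\ell-\varphi$ near any prescribed values.

We place them at $\pm\sqrt{p/p_\ell}$. Then $P=\mathcal O(Sp)$, so $\mathcal O(S/p)$ shots detect a change of size $p$. Varying the signs lets us read all $S$ phase errors from the same shots. The corrected estimates are good enough to find a recurrence at twice the time, and we repeat.

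Near time $t$, the heavy phases can only be aligned to precision about $t^{-1/d}$. This leaves a variance of about $t^{-2/d}$, which produces the term $B$.

For a single target, it is cheaper to learn the other phases only to an accuracy $\epsilon'>\epsilon$, at cost $S/(p\epsilon')$. At time $t=1/(\sqrt S\epsilon')$, their errors add only $\mathcal O(p)$ to $P$. Averaging at this time finishes the target at cost $1/(pt\epsilon^2)$. The two costs balance at $\epsilon'=S^{1/4}\epsilon$, which gives the exponent $3/4$.

## 3 Main results

### 3.1 Algorithm

Let $c_0$ be a small absolute constant and assume $\eta\le c_0p$. Put
$$
\lambda=\max\{\eta/p,\ c_0S^{-3/4}\},\qquad s=\lambda/c_0\in[S^{-3/4},1].
$$
Let $A=A(S,\gamma)\ge1$ be sufficiently large, and let $t_0\ge21$ be the least integer with $A\ln^3t_0\le t_0$. Set $N_1=\lceil16\pi S/\Delta\rceil$ and $N_2=\max\{t_0,2SN_1\}$.

**Algorithm 1: Warm start**

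1. Using ordinary Hadamard tests, estimate every $y(n)$, $1\le n\le2N_2$, within $\lambda p$, with total failure probability at most $\delta/4$. Set $y(0)=1$.
2. Choose weights $\hat p_\ell\in[p,1]$ and $\Delta$-separated phases $\hat\theta_\ell$ such that $\sum_{\ell=1}^S\hat p_\ell e^{-\mathrm in\hat\theta_\ell}$ fits all these data within $2\lambda p$.

The weights $\hat p_\ell$ stay fixed from now on. Let $q=\min_\ell\hat p_\ell\ge p$. For $t\ge t_0$, define the noise level, the offsets and the tolerances by
$$
v(t)=\max\Big\{q,\Big(\frac{A\ln^3t}{t}\Big)^{2/d}\Big\},\qquad b_\ell=\min\Big\{1,\sqrt{\frac{v(t)}{\hat p_\ell}}\Big\},\qquad \xi_\ell=\frac{q}{\hat p_\ell b_\ell}.
$$

**Algorithm 2: Refinement at time $t$, with active set $\mathcal A$ and $M$ shots**

1. Take a Sylvester–Hadamard matrix of order $m$, where $|\mathcal A|<m\le2|\mathcal A|$. Give each $\ell\in\mathcal A$ its own nonconstant column $(\sigma_{i\ell})_{i=1}^m$. Put $\sigma_{i\ell}=0$ for $\ell\notin\mathcal A$.
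2. For each $i$, find an integer $n_i\in[t,t+\lambda t/S^2]$ and an angle $\varphi_i$ such that
$$
\|n_i\hat\theta_\ell-\varphi_i-\sigma_{i\ell}b_\ell\|\le2\lambda b_\ell/S\quad\text{for all }\ell. \tag{3}
$$
3. Run each circuit $(n_i,\varphi_i)$ for $\lceil M/m\rceil$ shots, and let $\bar X_i$ be its mean outcome. Compute
$$
\hat P_i=\sum_\ell\hat p_\ell\sin^2\frac{n_i\hat\theta_\ell-\varphi_i}{2},\qquad D_\ell=\frac2m\sum_i\sigma_{i\ell}(\bar X_i-\hat P_i).
$$
4. For $\ell\in\mathcal A$, choose $\hat x_\ell\in[-\xi_\ell,\xi_\ell]$ minimizing $|\hat p_\ell\sin b_\ell\sin\hat x_\ell-D_\ell|$. Add $\hat x_\ell/t$ to $\hat\theta_\ell$.

**Algorithm 3: Quantum phase estimation by recurrence**

1. Run Algorithm 1. For QPE, give the label $1$ to the estimate nearest to $a_1$.
2. Let $t_*=\lceil s/\epsilon\rceil$. If the task is QPE, $t_*\ge t_0$ and $v(t_*)=q$, enable step 4 and put $\epsilon'=\epsilon s^{-1/3}$. Otherwise put $\epsilon'=\epsilon$.
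3. Let $t_j=2^jt_0$, and let $J\ge0$ be least with $t_J\ge2/\epsilon'$. For $j=0,\dots,J-1$, run Algorithm 2 at time $t_j$ with all indices active and
$$
M=\lceil CSv(t_j)q^{-2}\ln(2/\delta_j)\rceil,\qquad \delta_j=8^{j-J}\delta/20.
$$
4. If enabled, run Algorithm 2 at time $t_*$ with $\mathcal A=\{1\}$ and $M=\lceil CSs^{-2/3}q^{-1}\ln(8/\delta)\rceil$.
5. Output the current estimates.

The algorithm aborts if one of its searches has no solution.

### 3.2 Statement of the main theorems

The analysis rests on three lemmas, proved in Appendix B. The first supplies the recurrences.

**Lemma 1.** *The vectors that are not $\gamma$-nonresonant have normalized Haar measure at most $C_S\gamma$. Suppose that $\theta$ is $\gamma$-nonresonant and $0<\rho\le\rho'\le1$. Put $\rho_\ell=\rho'$ for one index and $\rho_\ell=\rho$ for the others. Then for every $\alpha\in\mathbb T^S$ there are an angle $\varphi$ and an integer*
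$$
0\le u\le R:=C_S\gamma^{-1}(\rho')^{-1}\rho^{-d}\ln^3(3/\rho)
$$
*such that $\|u\theta_\ell-\varphi-\alpha_\ell\|\le\rho_\ell$ for all $\ell$.*

In the next two lemmas, the signal is an $(S,p,\eta)$-signal with $\gamma$-nonresonant dominant phases.

**Lemma 2.** *If the estimates in Algorithm 1 have the stated precision, then the fit exists and, after relabelling,*
$$
|\hat p_\ell-p_\ell|\le C\lambda p,\qquad \|\hat\theta_\ell-\theta_\ell\|\le\frac{C\lambda p}{p_\ell N_2}.
$$

We regard $e_\ell=\theta_\ell-\hat\theta_\ell$ as a real number, starting from its smallest representative after the warm start. Put $z_\ell=te_\ell/\xi_\ell$. The estimates are *regular at $t$* if $\sum_\ell z_\ell^2\le2S$.

**Lemma 3.** *Suppose that the warm start succeeded and the estimates are regular at $t\ge t_0$. Then circuits satisfying Eq. (3) exist. Let $\chi\in[\lambda,c_0]$, $\delta'\in(0,1)$, and*
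$$
V\ge|\mathcal A|\,v(t)+\sum_\ell p_\ell(te_\ell)^2,\qquad M\ge\frac{C_1V\ln(2/\delta')}{(\chi q)^2}.
$$
*For each active $\ell$ with $|z_\ell|\le1$, we have $|\hat x_\ell-te_\ell|\le C_2\chi\xi_\ell$ with probability at least $1-\delta'$. The constants $C_1,C_2$ do not depend on $c_0$.*

These lemmas give the upper bound.

**Theorem 2.** *Let $S\ge2$, $\eta\le c_0p$ and $\epsilon,\delta\in(0,1/2)$. On every $(S,p,\eta)$-signal with $\gamma$-nonresonant dominant phases, Algorithm 3 solves QEEP or QPE with probability at least $1-\delta$, and*
$$
T_{\rm total}\le\left(\frac{C\kappa}{p\epsilon}+C_{S,\gamma}\,B\ln^5\frac1\epsilon\right)\ln\frac1\delta. \tag{4}
$$
*It has $T_{\max}\le\max\{4/\epsilon,C_{S,\gamma}\}$ and uses at most $C_{S,\gamma}+CS\ln(1/\epsilon)$ different times.*

*Remark.* For QEEP, the proof also bounds each individual error by $\epsilon$ with probability at least $1-\delta$. Replacing $\delta$ by $\delta/S$ therefore controls the largest error.

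We say that an algorithm solves a task *generically* if there is a set $\mathcal G\subset\mathbb T^S$ of measure at least $0.99$ such that it succeeds with probability at least $0.9$ on every $(S,p,\eta)$-signal with $\theta\in\mathcal G$. By Lemma 1, Algorithm 3 does so with $\gamma$ depending only on $S$. Both terms of Eq. (4) are necessary.

**Theorem 3.** *Let $S\ge4$, $\eta\le p$, $Sp+\eta\le1$ and $\epsilon\le cS^{-3}$. Every adaptive algorithm that solves QEEP or QPE generically satisfies*

*(a) $T_{\rm total}\ge c\kappa/(p\epsilon)$;*

*(b) $T_{\rm total}\ge cS^{-3/2}B$, provided that $S\ge5$.*

Adaptivity is also necessary, and a spectral gap cannot replace nonresonance.

**Theorem 4.** *The bound $T_{\rm total}\ge c/(p^2\epsilon)$ holds for*

*(a) every non-adaptive algorithm that solves QPE generically, with parameters as in Theorem 3;*

*(b) every adaptive algorithm that solves QPE with probability $0.9$ on all $(3,p,0)$-signals whose phases are at least $1/2$ apart, where $p\le1/3$ and $\epsilon\le1/10$.*

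Theorems 3 and 4 are proved in Appendix C. Together with Theorem 2 they give Theorem 1.

## 4 Discussions

For generic sparse signals, classical feedback alone gives the Hadamard test the $1/p$ dependence of textbook QPE. There is a gain even for a uniform superposition: if $p=1/S$ and $\eta=0$, one eigenphase costs $\Theta(p^{-7/4}\epsilon^{-1})$ as $\epsilon\to0$.

The method is suited to small $S$ and high accuracy. For fixed $S\ge5$, the gain over $p^{-2}\epsilon^{-1}$ grows as $\epsilon^{-2/(S-2)}$, up to logarithms, and saturates near $\epsilon=p^{(S-2)/2}$. Theorem 3(b) shows that this slow onset is unavoidable. Our constant $C_{S,\gamma}$ grows faster than exponentially in $S$. We have not optimized the classical searches, modelled device noise, or tested the algorithm numerically.

We leave the following questions open.

- What are the exact logarithmic factors in Eq. (4), and what is the optimal lower-order term for $S\le4$?
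- If $\eta\gg p$ but the residue is spread out, can one reach runtime $\mathcal O((Sp+\eta)p^{-2}\epsilon^{-1})$?
- How does the optimal runtime depend on the full list of overlaps?

## References

[1] C. Yi, C. Zhou and J. Takahashi. "Quantum phase estimation by compressed sensing". arXiv:2306.07008.

[2] L. Lin and Y. Tong. "Heisenberg-limited ground-state energy estimation for early fault-tolerant quantum computers". PRX Quantum 3, 010318 (2022).

[3] A. Dutkiewicz, B. M. Terhal and T. E. O'Brien. "Heisenberg-limited quantum phase estimation of multiple eigenvalues with few control qubits". Quantum 6, 830 (2022).

[4] H. Li, H. Ni and L. Ying. "Adaptive low-depth quantum algorithms for robust multiple-phase estimation". Phys. Rev. A 108, 062408 (2023).

[5] Z. Ding and L. Lin. "Simultaneous estimation of multiple eigenvalues with short-depth quantum circuit on early fault-tolerant quantum computers". Quantum 7, 1136 (2023).

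[6] Z. Ding, H. Li, L. Lin, H. Ni, L. Ying and R. Zhang. "Quantum Multiple Eigenvalue Gaussian filtered Search: an efficient and versatile quantum phase estimation method". Quantum 8, 1487 (2024).

[7] D. Castaldo and S. Corni. "Heisenberg limited multiple eigenvalue estimation via off-the-grid compressed sensing". arXiv:2507.12438.

[8] R. Kimura and K. Mitarai. "Fisher information based lower bounds on the cost of quantum phase estimation". arXiv:2603.12706.

[9] Y. Dong, L. Lin and Y. Tong. "Ground-state preparation and energy estimation on early fault-tolerant quantum computers via quantum eigenvalue transformation of unitary matrices". PRX Quantum 3, 040305 (2022).

[10] S. Jeffery and F. Witteveen. "Optimal quantum algorithm for ground-state energy estimation with a guiding state". arXiv:2608.24494.

[11] R. Kimura and K. Mitarai. "Parallel quantum phase estimation for non-eigenstate input states". arXiv:2612.03449.

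[12] P. Bocchieri and A. Loinger. "Quantum recurrence theorem". Phys. Rev. 107, 337 (1957).

[13] B. L. Higgins et al. "Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements". New J. Phys. 11, 073023 (2009).

[14] S. Kimmel, G. H. Low and T. J. Yoder. "Robust calibration of a universal single-qubit gate set via robust phase estimation". Phys. Rev. A 92, 062315 (2015).

[15] H. Hotelling. "Some improvements in weighing and other experimental techniques". Ann. Math. Statist. 15, 297–306 (1944).

[16] W. Banaszczyk. "New bounds in some transference theorems in the geometry of numbers". Math. Ann. 296, 625–635 (1993).

## A Standard results

**Transference** [16]. For a full-rank lattice in $\mathbb R^S$, the covering radius times the length of the shortest nonzero dual vector is at most $S/2$.

**Relative entropy.** For Bernoulli distributions,
$$
\mathrm{kl}(P,Q)\le(P-Q)^2\left(\frac1Q+\frac1{1-Q}\right). \tag{5}
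$$
By the chain rule, the relative entropy $\mathrm{KL}$ between two laws of an adaptive transcript is the expected sum of these per-shot terms. The expectation is taken under the first law. Data processing gives, for every event $E$,
$$
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(E))}. \tag{6}
$$
Suppose that two equally likely hypotheses have relative entropy at most $0.01$, on average over independent side information. By Pinsker's and Jensen's inequalities, no test identifies the hypothesis with probability above $0.54$.

**De la Vallée Poussin kernel.** For each integer $n_0\ge1$ there is a real even trigonometric polynomial $K$ of degree less than $2n_0$ such that $0\le\hat K\le1$, $\hat K(n)=1$ for $|n|\le n_0$, and $\|K\|_1\le3$. Bernstein's derivative inequality gives $\|K'\|_1\le6n_0$.

## B Proof of Theorem 2

Condition on a successful warm start. We choose $c_0$ so small that $C_2c_0\le1/2$ and that Lemma 2 gives
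$$
\tfrac12\le\hat p_\ell/p_\ell\le2,\qquad |e_\ell|<\Delta/6,\qquad t_0|e_\ell|\le q/\hat p_\ell .
$$
For QPE, we have $\|a_1-\theta_\ell\|-\|a_1-\theta_1\|\ge\Delta/3$ for $\ell\neq1$, so the target is labelled correctly.

On $[t_0,\infty)$ the function $v$ is nonincreasing and at most $1$. Hence $\xi_\ell$ is nondecreasing in $t$. The definitions also give
$$
q/\hat p_\ell\le\xi_\ell\le b_\ell\le1,\qquad p_\ell\xi_\ell^2\le p_\ell b_\ell\xi_\ell\le2q,\qquad p_\ell b_\ell^2\le2v. \tag{7}
$$

**Accuracy of step 3.** Let $z^{(j)}$ be the vector $z$ evaluated at $t_j$ after $j$ stages. Then $|z^{(0)}_\ell|\le1$. Every update has $|\hat x_\ell|\le\xi_\ell$, so
$$
|z_\ell^{(j+1)}|+2\le2\big(|z_\ell^{(j)}|+2\big). \tag{8}
$$
Let $\mathcal E_{\ell j}$ be the event that stage $j$ starts with regular estimates, $|z_\ell^{(j)}|\le1$, and $|z_\ell^{(j+1)}|>1$. By Eq. (7), Lemma 3 applies with $V=5Sv(t_j)$ and $\chi=c_0$. It gives $\Pr(\mathcal E_{\ell j})\le\delta_j$. Define
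$$
Z=\frac9S\sum_\ell\sum_{j<J}4^{J-j}\,\mathbf 1_{\mathcal E_{\ell j}}.
$$
Then $\mathbb EZ\le9\delta/20$ and $\sum_j\Pr(\mathcal E_{1j})\le\delta/140$. With probability at least $1-\delta/2$, therefore, $Z\le1$ and no $\mathcal E_{1j}$ occurs.

On this event, regularity holds for every $j\le J$, by induction. Suppose that it holds before $j$. If $|z_\ell^{(j)}|>1$, then $\mathcal E_{\ell i}$ occurred for some $i<j$, and Eq. (8) gives $|z_\ell^{(j)}|\le3\cdot2^{j-i}$. Thus $\sum_\ell(z_\ell^{(j)})^2\le S+SZ\le2S$.

Taking $j=J$ and using Eq. (7), we obtain
$$
\sum_\ell e_\ell^2\le S\epsilon'^2,\qquad \sum_\ell p_\ell e_\ell^2\le qS\epsilon'^2,\qquad |z_1^{(J)}|\le1,\qquad |e_1|\le\epsilon'. \tag{9}
$$
This proves correctness when step 4 is disabled.

**Accuracy of step 4.** Here $t_*\le2s/\epsilon\le t_J$, so $v(t_*)=v(t_J)=q$. The tolerances at the two times coincide. Hence the estimates are regular at $t_*$, with $|z_1|\le1$.

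By Eq. (9), $\sum_\ell p_\ell(t_*e_\ell)^2\le4qSs^{4/3}$. Since $Ss^{4/3}\ge1$, Lemma 3 applies with $V=5qSs^{4/3}$, $\chi=c_0s$ and $\delta'=\delta/4$. The final error is at most $C_2c_0s/t_*\le\epsilon$. The three failure probabilities sum to at most $\delta$.

**Runtime.** The warm start costs at most $C_{S,\gamma}p^{-2}\ln(1/\delta)$, and $p^{-2}\le B$. Since $t_j<2/\epsilon'$ for $j<J$, step 3 costs at most
$$
\frac{CS}{q^2}\sum_{j<J}t_j\left[q+\Big(\frac{A\ln^3t_j}{t_j}\Big)^{2/d}\right]\Big(\ln\frac1\delta+J-j\Big)\le\left(\frac{CS}{p\epsilon'}+C_{S,\gamma}B\ln^5\frac1\epsilon\right)\ln\frac1\delta .
$$
This proves Eq. (4) for QEEP.

If step 4 is enabled, it costs at most $CSs^{1/3}\ln(1/\delta)/(p\epsilon)$. We also have $S/\epsilon'=Ss^{1/3}/\epsilon$ and $Ss^{1/3}\le C\kappa$, so Eq. (4) follows.

If the task is QPE and step 4 is disabled, then either $1/\epsilon\le C_{S,\gamma}$ or $p\le q<v(t_*)\le C_{S,\gamma}\epsilon^{2/d}\ln^3(1/\epsilon)$. In both cases, the second term of Eq. (4) absorbs $S/(p\epsilon)$.

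Finally, each refinement uses at most $2S$ times, all at most $4/\epsilon$. ∎

### B.1 Proof of Lemma 1

For $k\ne0$, the variable $k\cdot\theta$ is uniform on $\mathbb T$ under Haar measure. If $S\ge3$, at most $4S^2(3N)^{S-3}$ zero-sum vectors have $\|k\|_\infty=N$ and $\min_\ell|k_\ell|=L$. So Eq. (2) fails on a set of measure at most
$$
C_S\gamma\sum_{N\ge1}\frac1{N\ln^3(3N)}\sum_{L=0}^N\frac1{1+L}\le C_S'\gamma .
$$
For $S=2$ there are two vectors for each $N$, and the union bound again converges.

For the second claim, relabel so that $\rho_1=\rho'$, and put $\omega_\ell=\theta_\ell-\theta_S$ for $\ell<S$. Consider the following lattice and its dual, where $u,j,j_\ell,k_\ell$ range over $\mathbb Z$:
$$
\Lambda=\left\{\Big(\frac uR,\Big(\frac{u\omega_\ell+2\pi j_\ell}{\rho_\ell}\Big)_{\ell<S}\Big)\right\},\qquad
\Lambda^*=\left\{\frac1{2\pi}\Big(R(2\pi j-k\cdot\omega),(\rho_\ell k_\ell)_{\ell<S}\Big)\right\}.
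$$
Suppose that a nonzero dual vector has length less than $S$. Since $R\ge S$, it has $k\ne0$. Appending $k_S=-\sum_{\ell<S}k_\ell$ gives a zero-sum vector with
$$
\|k\|_\infty\le2\pi S^2/\rho,\qquad \min_\ell|k_\ell|\le2\pi S/\rho',\qquad \|k\cdot\theta\|<2\pi S/R.
$$
This contradicts Eq. (2) when the constant in $R$ is large enough.

By transference, $\Lambda$ has covering radius at most $1/2$. Take a lattice point within $1/2$ of $\big(1/2,((\alpha_\ell-\alpha_S)/\rho_\ell)_{\ell<S}\big)$. Its coefficient $u$ lies in $[0,R]$, and $\varphi=u\theta_S-\alpha_S$ has the required property. ∎

### B.2 Proof of Lemma 2

The true dominant parameters are feasible because $\eta\le\lambda p$. So the true and fitted exponential sums differ by at most $\zeta=4\lambda p$ for $0\le n\le2N_2$.

The kernel $\mathcal D(x)=N_1^{-1}\sum_{n=0}^{N_1-1}e^{-\mathrm inx}$ satisfies $|\mathcal D(x)|\le1/(8S)$ when $\|x\|\ge\Delta/2$. Fix $\ell$ and define
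$$
F(x)=\prod_\phi\frac{\mathcal D(x-\theta_\ell)-\mathcal D(\phi-\theta_\ell)}{1-\mathcal D(\phi-\theta_\ell)}=\sum_{n=0}^{N_2}F_ne^{-\mathrm inx},
$$
where $\phi$ runs over the true and fitted phases at distance at least $\Delta/2$ from $\theta_\ell$. This filter vanishes at each such $\phi$ and equals $1$ at $\theta_\ell$. It satisfies $\sum_n|F_n|\le\big(\frac{8S+1}{8S-1}\big)^{2S}\le2$.

Apply the filter to the difference of the two sums. If no fitted phase were closer than $\Delta/2$ to $\theta_\ell$, we would get $p_\ell\le2\zeta$, which is false. By separation there is exactly one such phase, and we label it $\hat\theta_\ell$. With $W=\hat p_\ell F(\hat\theta_\ell)$, filtering the shifted sums gives
$$
|p_\ell-We^{\mathrm ine_\ell}|\le2\zeta\qquad(0\le n\le N_2).
$$
Hence $|W|\ge p_\ell/2$ and $|1-e^{\mathrm ine_\ell}|\le8\zeta/p_\ell<1$ for all these $n$.

The multiples $ne_\ell$ therefore never wrap around the circle, so $N_2|e_\ell|\le4\pi\zeta/p_\ell$. Finally, $|F(\hat\theta_\ell)-1|\le2N_2|e_\ell|$ and $|W-p_\ell|\le2\zeta$ imply $|\hat p_\ell-p_\ell|\le C\zeta$. ∎

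### B.3 Proof of Lemma 3

**Existence.** Every $b_\ell$ is at least $\sqrt v$, and $b_\ell=1$ when $\hat p_\ell=q$. Apply Lemma 1 with this distinguished index and
$$
\rho=\lambda\sqrt v/S,\qquad \rho'=\lambda/S,\qquad \alpha_\ell=\sigma_{i\ell}b_\ell-t\hat\theta_\ell .
$$
Since $v\ge(A\ln^3t/t)^{2/d}\ge1/t$, we have $R\le C_{S,\gamma}t/A$, with a constant independent of $A$. We choose $A$ so that $R\le\lambda t/S^2$.

Regularity gives $|z_\ell|\le\sqrt{2S}\le S$, so $|ue_\ell|\le\lambda b_\ell/S$. Thus $n_i=t+u$ satisfies Eq. (3).

**Bias.** Put $x_\ell=te_\ell$. Let $\psi_{i\ell}$ be the representative of $n_i\hat\theta_\ell-\varphi_i$ nearest to $\sigma_{i\ell}b_\ell$. Define
$$
G(\psi,x)=\sin^2\frac{\psi+x}2-\sin^2\frac\psi2=\frac12\sin\psi\sin x+\frac12\cos\psi\,(1-\cos x).
$$
By Eq. (1), the probability $P_i=P(n_i,\varphi_i)$ satisfies
$$
P_i-\hat P_i=\sum_\ell p_\ell G(\psi_{i\ell},n_ie_\ell)+\sum_\ell(p_\ell-\hat p_\ell)\sin^2\frac{\psi_{i\ell}}2+r_i,\qquad 0\le r_i\le\lambda q .
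$$
Replace $\psi_{i\ell}$ by $\sigma_{i\ell}b_\ell$ and $n_ie_\ell$ by $x_\ell$. We have $|\partial_\psi G|\le|x|/2$ and $|\partial_xG|\le(|\psi|+|x|)/2$. By Eqs. (3) and (7) and Lemma 2, the total change is at most
$$
\frac{C\lambda}S\sum_\ell\Big[p_\ell(b_\ell+|x_\ell|)|x_\ell|+|p_\ell-\hat p_\ell|\Big]\le\frac{C\lambda q}S\sum_\ell(|z_\ell|+z_\ell^2+1)\le C\lambda q .
$$
After this replacement, the two sums depend on $i$ only through $\frac12\sum_\ell\sigma_{i\ell}p_\ell\sin b_\ell\sin x_\ell$. The active columns are orthogonal, and each sums to zero. Using Lemma 2 once more, we get
$$
|\mathbb ED_\ell-\hat p_\ell\sin b_\ell\sin x_\ell|\le C\lambda q\qquad(\ell\in\mathcal A).
$$

**Fluctuation.** We have $|\psi_{i\ell}|\le2b_\ell$ for active indices and $|\psi_{i\ell}|\le b_\ell/S$ for the others. By Eq. (7),
$$
P_i\le\eta+\frac12\sum_\ell p_\ell(\psi_{i\ell}^2+n_i^2e_\ell^2)\le CV .
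$$
Every shot therefore has variance at most $CV$. Since $V\ge q$, Bernstein's concentration inequality gives
$$
\Pr\big(|D_\ell-\mathbb ED_\ell|>\chi q\big)\le2\exp(-cM\chi^2q^2/V)\le\delta'.
$$

If $|z_\ell|\le1$, then $x_\ell$ is feasible in the minimization that defines $\hat x_\ell$. Outside the failure event, this yields $\hat p_\ell\sin b_\ell\,|\sin\hat x_\ell-\sin x_\ell|\le C\chi q$. The derivative of the sine is at least $1/2$ on $[-1,1]$, so $|\hat x_\ell-x_\ell|\le C_2\chi\xi_\ell$. ∎

## C Proofs of Theorems 3 and 4

Write $T=T_{\rm total}$. Most of the arguments hide a uniform sign in $\theta_1=a_1\pm2\epsilon$, with $p_1=p$. If nothing else depends on the sign, then
$$
P^+(n,\varphi)-P^-(n,\varphi)=p\sin(na_1-\varphi)\sin(2n\epsilon). \tag{10}
$$
Except in Theorem 4(b), the vector $\theta$ will be uniform on $\mathbb T^S$. Since $\epsilon\le cS^{-3}$, the point $a_1$ designates the target with probability at least $0.99$. A generic QPE solver therefore identifies the sign with probability at least $0.88$.

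### C.1 Auxiliary lemma

We first show that an algorithm with a small budget cannot suppress the noise from many uncertain phases.

Let $p_1=\dots=p_{S-1}=p$, and give $p_S\ge p$ the remaining dominant mass. Put $h=S-2\ge S/2$. For $2\le\ell\le S-1$, let
$$
\theta_\ell=a_\ell+wu_\ell,
$$
where $0<w\le1$ and the $u_\ell$ are independent and uniform on $[-1,1]$. Fix everything else: the centres $a_\ell$, the phases $\theta_1$ and $\theta_S$, the residue, and the algorithm's input and random seed. Let $Y$ be the transcript of outcomes.

For a small constant $c_1$, define
$$
g=\min\{1,nw\},\qquad \beta(n)=c_1hpg^2 .
$$
In the *clipped model*, each outcome probability $P$ is replaced by the nearest point $\widetilde P$ of $[\beta(n),1-\beta(n)]$. Note that $\widetilde P\ge\frac12\max\{P,\beta\}$. Let $\widetilde{\mathbb P}$ be the law of $(u,Y)$ in this model, and let $\mathbb Q$ be the product of its two marginals.

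**Lemma 4.** *There is $c_2>0$ such that, if $T\le c_2h/(pw)$, then $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb Q)\le h$, and $\widetilde{\mathbb P}$ is within total variation distance $0.03$ of the true law of $(u,Y)$.*

*Proof.* **Information.** Fix a circuit. Let $P^\ell$ be its outcome probability when $u_\ell$ is replaced by $0$, and put $f_\ell=|\sin((n\theta_\ell-\varphi)/2)|$. The replacement changes $f_\ell$ by at most $g$. Hence $|P-P^\ell|\le pg(2f_\ell+g)$, and
$$
\sum_{\ell=2}^{S-1}(P-P^\ell)^2\le8pg^2(P+\beta/c_1),\qquad P\le2P^\ell+\beta/c_1 .
$$
The second inequality gives $P+\beta/c_1\le C\widetilde P^\ell$. Clipping is a contraction, so
$$
\sum_\ell\frac{(\widetilde P-\widetilde P^\ell)^2}{\widetilde P^\ell}\le Cpg^2 .
$$
Replacing $\varphi$ by $\varphi+\pi$ gives the same bound with denominator $1-\widetilde P^\ell$. By Eq. (5), $\sum_\ell\mathrm{kl}(\widetilde P,\widetilde P^\ell)\le Cpwn$.

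Let $\widetilde{\mathbb P}_u$ be the law of $Y$ given $u$, and let $u^\ell$ be $u$ with coordinate $\ell$ set to zero. Independence of the coordinates and the chain rule give
$$
\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb Q)=I(u;Y)\le\sum_\ell I(u_\ell;Y\mid u_{-\ell})\le\sum_\ell\mathbb E_u\,\mathrm{KL}(\widetilde{\mathbb P}_u\|\widetilde{\mathbb P}_{u^\ell})\le CpwT\le h .
$$

**A fixed circuit is rarely clipped.** The angle $n\theta_\ell-\varphi$ is uniform on an interval of length $2nw$. So $\Pr_u(f_\ell\le xg)\le Cx$ for all $x>0$, and consequently $\mathbb E\exp(-f_\ell^2/(c_1g^2))\le C\sqrt{c_1}$. These constants do not depend on $c_1$. For small $c_1$, Markov's inequality yields
$$
\Pr_u(P<\beta)\le(eC\sqrt{c_1})^h\le e^{-101h}.
$$
The same holds for $1-P$. Hence
$$
\mathbb E_u|P-\widetilde P|\le2e^{-101h}\beta(n). \tag{11}
$$

**Adaptive circuits.** Pad the transcript to a fixed length with dummy outcomes. Let $L_k$ be the likelihood ratio of $\widetilde{\mathbb P}$ to $\mathbb Q$ on $u$ and the first $k$ outcomes. It is a nonnegative $\mathbb Q$-martingale with mean one, so $\mathbb Q(\max_kL_k>e^{100h})\le e^{-100h}$. By Eq. (6), this event has $\widetilde{\mathbb P}$-probability at most $0.02$.

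Couple the true and clipped runs by using the same $u$ and the same uniform random number for each shot. Let $P_k$ and $\widetilde P_k$ be the two probabilities for the $k$-th circuit of the clipped run. The runs differ with probability at most
$$
0.02+\sum_k\widetilde{\mathbb E}\Big[|P_k-\widetilde P_k|\,\mathbf 1_{\{L_{k-1}\le e^{100h}\}}\Big]\le0.02+e^{100h}\sum_k\mathbb E_{\mathbb Q}|P_k-\widetilde P_k| .
$$
Under $\mathbb Q$, the circuits are independent of $u$, so Eq. (11) applies. Also, $\sum_k\beta(n_k)\le c_1hpwT\le c_1c_2h^2$. The right side is therefore at most $0.02+2c_1c_2h^2e^{-h}\le0.03$. ∎

### C.2 Proof of Theorem 3(a)

Use the signals of Appendix C.1, with independent uniform centres $a_1,\dots,a_S$ and $\theta_S=a_S$.

**QEEP.** Take $\theta_1=a_1$, $r=0$ and $w=C_3\epsilon$. Suppose that $T\le c_2h/(pw)$.

With probability at least $0.99$, the centres are more than $2(w+\sqrt S\epsilon)$ apart. A successful output must then match $\theta_\ell$ with the output point nearest to $a_\ell$. So success confines $u$ to a ball of radius $\sqrt{2h}/C_3$, determined by $Y$ and the fixed data.

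This event has $\mathbb Q$-probability at most $(C/C_3)^h\le e^{-100h}$ when $C_3$ is large. By Eq. (6) and Lemma 4, the overall success probability is at most $0.01+0.02+0.03$. This is a contradiction, so $T\ge cS/(p\epsilon)$.

**QPE.** In this proof, put
$$
s=\max\{S^{-3/4},\eta/p\},\qquad w=\epsilon s^{-1/3},\qquad n_0=\lfloor s/(12\epsilon)\rfloor\ge1,
$$
and take $\theta_1=a_1\pm2\epsilon$. If $s=S^{-3/4}$, use no residue.

Otherwise, let $K$ be the kernel of Appendix A. The signed measure with density
$$
p\,[K(\vartheta-a_1-2\epsilon)-K(\vartheta-a_1+2\epsilon)]
$$
has mass zero and total variation at most $24p\epsilon n_0\le2\eta$. Use its negative part as the residue under $+$, and its positive part under $-$. The two residues have equal mass at most $\eta$, and they multiply the right side of Eq. (10) by $1-\hat K(n)$. By Carathéodory's theorem, finitely supported residues can reproduce the same signals for all $n\le T$.

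We claim that every circuit satisfies
$$
\mathrm{kl}(\widetilde P^+,\widetilde P^-)\le\frac{Cp\,n\epsilon}{Ss^{1/3}}. \tag{12}
$$

First let $n\le n_0$. With the residue, the left side vanishes. Without it, put $f=|\sin((n(a_1-2\epsilon)-\varphi)/2)|$. Since $n\epsilon\le g$,
$$
(P^+-P^-)^2\le Cp^2(n\epsilon)^2\big(f^2+(n\epsilon)^2\big)\le Cp(n\epsilon)^2(P^-+\beta),
$$
and the same bound holds with $1-P^-$ in place of $P^-$. So Eq. (5) bounds the relative entropy by $Cp(n\epsilon)^2\le Cp\,n\epsilon s$. This is Eq. (12), because $Ss^{4/3}=1$ in this case.

Now let $n>n_0$, so that $n\epsilon>s/12$. Then
$$
\mathrm{kl}(\widetilde P^+,\widetilde P^-)\le\frac{2(P^+-P^-)^2}{\beta(n)}\le\frac{Cp}S\cdot\frac{\min\{1,n\epsilon\}^2}{\min\{1,nw\}^2}.
$$
If $nw\le1$, the last ratio equals $s^{2/3}\le12n\epsilon s^{-1/3}$. Otherwise it is at most $n\epsilon$. This proves Eq. (12).

Suppose that $T\le cSs^{1/3}/(p\epsilon)$ for a small $c$. For every $u$, the two clipped transcripts then have relative entropy at most $0.01$. Lemma 4 applies under both signs, so the true success probability is at most $0.54+0.03<0.88$. This is a contradiction. Since $\kappa\le2Ss^{1/3}$, the bound follows. ∎

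### C.3 Proof of Theorem 3(b)

Let $r=0$ and $p_\ell=(1-p)/(S-1)$ for $\ell\ge2$. Take $a_1,\theta_2,\dots,\theta_S$ independent and uniform. Put $\theta_1=a_1\pm2\epsilon_1$, where $\epsilon_1=\sqrt S\epsilon$.

With probability at least $0.99$, all the other phases are more than $6\epsilon_1$ from $a_1$. Hence a generic solver of either task identifies the sign with probability at least $0.88$.

Let $\Omega_n=\max_{\ell\ge3}\|n(\theta_\ell-\theta_2)\|$. For every $\varphi$, some $\ell\ge2$ has $\|n\theta_\ell-\varphi\|\ge\Omega_n/2$. Applying this to $\varphi$ and to $\varphi+\pi$ gives
$$
\min\{P,1-P\}\ge c\,\Omega_n^2/S .
$$
The $d=S-2$ differences in $\Omega_n$ are independent and uniform, so $\Pr(\Omega_n\le x)\le x^d$. Define
$$
x_n^2=c_3\,\epsilon_1^{2/d}\min\{n\epsilon_1,(n\epsilon_1)^{-1}\}.
$$
Since $d\ge3$, we have $\sum_{n\ge1}x_n^d\le4c_3^{d/2}\le0.01$ for small $c_3$. Thus, with probability at least $0.99$, $\Omega_n>x_n$ for all $n$ simultaneously.

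On this event, Eqs. (5) and (10) show that every circuit has relative entropy at most
$$
CSp^2\min\{1,n\epsilon_1\}^2/x_n^2\le CSp^2\,n\,\epsilon_1^{1-2/d}.
$$
Identifying the sign therefore requires $T\ge c/(Sp^2\epsilon_1^{1-2/d})\ge cS^{-3/2}B$. ∎

### C.4 Proof of Theorem 4

(a) Use the signals of Appendix C.3, with $\epsilon$ in place of $\epsilon_1$. A non-adaptive circuit is independent of $\theta_2,\dots,\theta_S$. So the angles $\phi_\ell=n\theta_\ell-\varphi$, $\ell\ge2$, are independent and uniform.

The average of $S-1\ge3$ numbers is the mean of their averages over triples. By convexity of $1/x$,
$$
\mathbb E\frac1{P^-}\le\frac1{1-p}\,\mathbb E\,\frac{3}{\sum_{\ell=2}^4\sin^2(\phi_\ell/2)}\le C,
$$
because $|x|^{-2}$ is locally integrable in $\mathbb R^3$. The same bound holds for $1-P^-$. By Eqs. (5) and (10), the expected relative entropy of the transcripts is at most $Cp^2\epsilon T$. This forces $T\ge c/(p^2\epsilon)$.

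(b) Take $a_1=1$, $\theta_1=1\pm2\epsilon$, $\theta_2=2$, $\theta_3=3$ and $p_2=p_3=(1-p)/2$. For every circuit, $na_1-\varphi=2\phi_2-\phi_3$. Hence
$$
\sin^2(na_1-\varphi)\le5(\sin^2\phi_2+\sin^2\phi_3).
$$
Concavity of $x(1-x)$, applied to Eq. (1), gives
$$
P^-(1-P^-)\ge(\sin^2\phi_2+\sin^2\phi_3)/12 .
$$
By Eqs. (5) and (10), every shot has relative entropy at most $120p^2n\epsilon$. Identifying the sign again requires $T\ge c/(p^2\epsilon)$. ∎
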